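# Momentum Above One and Global Minimization in Block-Randomized Stochastic CP Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract:** The algorithm mBrasCPD of Wang, Cui and Han discards its momentum whenever the sampled mode changes. We ask whether this momentum can change which minimum is found, and show that it does once the momentum parameter $\beta$ exceeds one. Consider a positive tensor of order $N\ge3$, with factors constrained to a wide positive box. For $1<\beta<\sqrt N$, the algorithm leaves a spurious well in mean time $\Theta(\alpha^{-\log N/\log\beta})$, where $\alpha$ is the stepsize. It needs time at least $e^{c/\sqrt\alpha}$ for $\beta=1$, and $e^{c/\alpha}$ for $\beta<1$. If the tensor has positive factors of full column rank and the box is generic, then for $1<\beta<\sqrt N$ the iterates converge almost surely to the exact decomposition from every initial point. This holds at the exact rank, with a fixed batch size and any small constant stepsize. An example shows that $\beta=1$ is a sharp threshold.

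**Key words:** *momentum, stochastic gradient, canonical polyadic decomposition, global minimization, exit time*

**Mathematics Subject Classification:** *15A69, 90C26, 60F10*

## 1 Introduction

The canonical polyadic decomposition (CPD) represents a tensor $\mathcal X\in\mathbb R^{I_1\times\cdots\times I_N}$ by factors $\theta=(A_1,\dots,A_N)$, where $A_n\in\mathbb R^{I_n\times R}$. They are usually computed by minimizing the nonconvex function
$$f(\theta)=\tfrac12\big\|[\![\theta]\!]-\mathcal X\big\|_F^2,\qquad [\![\theta]\!]=\sum_{r=1}^R A_1(:,r)\circ\cdots\circ A_N(:,r),$$
often under nonnegativity constraints.

For large tensors, Fu et al. [5] proposed BrasCPD, which updates one random factor using a few random fibers. Wang, Cui and Han [16] added a heavy-ball term and obtained mBrasCPD. They established a stationarity result under a summable variance condition; for constant parameters it requires $\beta<1/2$. Later fiber-sampling methods [11, 13] also have stationarity guarantees. For block coordinate descent with exact gradients, Sun et al. [15] observed that this kind of momentum acts only when a block is drawn twice in succession, and that $\beta<\sqrt N$ is admissible. They found that it helps little for small $\beta$.

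Guarantees of global optimality for local CPD methods typically use orthogonal components [7], or overparameterization with reinitialization [17]. For general objectives, stochastic gradient descent with light-tailed noise needs time exponential in $1/\alpha$ to cross barriers [2]. Heavy-tailed noise makes this time polynomial [14, 18] and permits polynomial cooling schedules [12]. The closest global result is due to Wojtowytsch [19]. He obtains almost sure convergence to a global minimizer when the noise vanishes there and is *assumed* able to jump into its neighborhood. Fiber-sampling noise has none of this reach. On a box it is bounded and takes finitely many values at each point, and each value is a matrix of rank at most the batch size.

In this paper we ask whether the momentum of mBrasCPD can turn it into a global method. For $\beta>1$, repeated draws of one mode amplify a sampled gradient exponentially, until a change of mode erases the velocity. We prove that the resulting jumps can steer every feasible point to a solution. This gives three results.

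1. For every $\beta>1$, near-optimal values are reached from every initial point in mean time polynomial in $1/\alpha$, also for tensors that are not of low rank (Theorem 3.7).
2. For $1<\beta<\sqrt N$, an identifiable, nondegenerate exact decomposition is recovered almost surely (Theorem 3.8).
3. The escape time from a well has the exact exponent $\log N/\log\beta$ in this range, and is superpolynomial for $\beta\le1$ (Theorem 3.9).

No noise is injected, and no incoherence or landscape condition is imposed. The scheme of reaching a neighborhood of the solution and then being captured is that of [19]. Our main task is to prove the reachability that is assumed there.

Section 2 describes the algorithm and Section 3 analyzes it. Section 4 constructs a tensor with a spurious well, and Section 5 concludes.

## 2 Algorithm

Throughout, $N\ge3$, $\mathcal X>0$, $\beta\ge0$, and the batch size satisfies $1\le B\le\frac12\min_n I_n$. Inequalities between arrays are entrywise. Positive constants $c,C$ may change from line to line, and never depend on the stepsizes or on time.

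### 2.1 mBrasCPD on a box

We truncate the nonnegative orthant to
$$\mathcal C=\{\theta:\ L_n\le A_n\le u,\ n=1,\dots,N\},$$
where $L=(L_1,\dots,L_N)>0$ and $u$ is a scalar. Let $\Pi$ be the projection onto $\mathcal C$, or onto one of its blocks.

There are $J_n=\prod_{m\ne n}I_m$ mode-$n$ fibers $x_j$ of $\mathcal X$. The corresponding fiber of $[\![\theta]\!]$ is $A_nh_j$, where $h_j^T>0$ is a row of the Khatri–Rao product of the other factors. For a batch $F$ of $B$ such fibers, the batch gradient $G_{n,F}(\theta)$ has $n$th block
$$\frac1B\sum_{j\in F}(A_nh_j-x_j)h_j^T,$$
and its other blocks are zero.

**Algorithm 1** (mBrasCPD [16]). Choose $\theta_{-1}=\theta_0\in\mathcal C$. For $k=0,1,\dots$:

1. Draw a mode $n=\xi_k$ and a batch $F_k$ uniformly, and put $G_k=G_{n,F_k}(\theta_k)$.
2. Set $A_n^{(k+1)}=\Pi\big(A_n^{(k)}-\alpha_k(G_k)_n+\beta(A_n^{(k)}-A_n^{(k-1)})\big)$, and keep the other factors.

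We use the inner product $\langle\theta,\theta'\rangle=\sum_nNJ_n\operatorname{tr}(A_n^TA_n')$. It does not change $\Pi$, and it gives $\mathbb E_kG_k=\nabla f(\theta_k)$, where $\mathbb E_k$ conditions on the draws before iteration $k$.

### 2.2 Runs and moves

Put $v_k=\theta_k-\theta_{k-1}$ and $\chi_k=\mathbf 1\{\xi_k=\xi_{k-1}\}$, with $\xi_{-1}$ arbitrary. Since $v_k$ is supported on block $\xi_{k-1}$, the algorithm reads
$$\theta_{k+1}=\Pi(\theta_k+w_k),\qquad w_k=\beta\chi_kv_k-\alpha_kG_k. \tag{2.1}$$

A *run* is a maximal string of iterations with the same mode. Run lengths are independent, with $\mathbb P(\ell>t)=N^{-t}$. They are also independent of the successive modes of the runs, which form a random walk on the complete graph with $N$ vertices. Let
$$\sigma_t=1+\beta+\dots+\beta^{t-1},\qquad S_\ell=\sigma_1+\dots+\sigma_\ell .$$
Then $S_\ell$ has order $\ell$, $\ell^2$ or $\beta^\ell$ according as $\beta<1$, $\beta=1$ or $\beta>1$. In a run that starts at time $k$, (2.1) gives
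$$\|v_{k+t}\|\le\|w_{k+t-1}\|\le C\alpha_k\sigma_t. \tag{2.2}$$

A *move* is a map $T^s_{n,F}\theta=\Pi(\theta-sG_{n,F}(\theta))$ with $s>0$. For $\beta>1$, define $\gamma$, the integer $\ell(\alpha)$ and the number $s(\alpha)$ by
$$\gamma=\frac{\log N}{\log\beta},\qquad s(\alpha)=\frac{\alpha\beta^{\ell(\alpha)+1}}{(\beta-1)^2}\in[1,\beta).$$
Note that $N^{-\ell(\alpha)}=\Theta(\alpha^\gamma)$.

## 3 Convergence Analysis

We begin with the lemmas and assumptions. The first two lemmas show that a long run imitates a move, although a projection is applied at each of its iterations.

**Lemma 3.1.** *Suppose that a run of mode $n$ starts at time $k$ and has length at least $\ell$. For every matrix $D$, entrywise,*
$$\big|A_n^{(k+\ell)}-\Pi(A_n^{(k)}-S_\ell D)\big|\le\sum_{t=0}^{\ell-1}\sigma_{\ell-t}\,\big|\alpha_{k+t}(G_{k+t})_n-D\big|.$$

*Proof.* Fix an entry, with successive values $a_0,\dots,a_\ell$ and increments $\nu_t=a_t-a_{t-1}$, where $\nu_0=0$. By symmetry, assume that the corresponding entry $p$ of $-D$ is nonnegative. Let $\delta_t$ be the entry of $|\alpha_{k+t}(G_{k+t})_n-D|$. Put $\eta_0=0$ and $\eta_{t+1}=\beta\eta_t+\delta_t$. The claimed bound is $E=\sum_{t\le\ell}\eta_t$.

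The increment $\nu_{t+1}$ lies between $0$ and a number within $\delta_t$ of $\beta\nu_t+p$. By induction,
$$-\eta_t\le\nu_t\le\sigma_tp+\eta_t,$$
so $a_\ell\le\min(u,a_0+S_\ell p)+E$. If $a_t=u$ for some $t\le\ell$, then $a_\ell\ge u-E$. Otherwise the upper bound never acts. Then induction gives $\nu_t\ge\sigma_tp-\eta_t$, and $a_\ell\ge a_0+S_\ell p-E$. ∎

**Lemma 3.2.** *Let $\beta>1$, $i\in\mathbb Z$ and $\delta>0$. There are $m_0\in\mathbb N$ and $\delta'>0$ with the following property. Let $\alpha<\delta'$ and $\ell=\ell(\alpha)+i$. Suppose that a run of mode $n$ starts at $\theta$ and has length at least $\ell$, that its first $\ell$ stepsizes lie in $[(1-\delta')\alpha,\alpha]$, and that its first $m_0$ batches equal $F$. Then its $\ell$th iterate is within $\delta$ of $T_{n,F}^{s(\alpha)\beta^i}\theta$.*

*Proof.* Apply Lemma 3.1 with $D=\alpha G_{n,F}(\theta)_n$. By (2.2), the terms with $t<m_0$ contribute at most $C\alpha S_\ell(\delta'+\alpha S_{m_0})$. The others contribute at most $C\alpha S_{\ell-m_0}\le C\beta^{-m_0}\alpha S_\ell$. Moreover, $\alpha S_\ell=s(\alpha)\beta^i+O(\alpha\ell)$. Choose $m_0$ large and then $\delta'$ small. ∎

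The next inequality is of the kind used for inertial methods in [1].

**Lemma 3.3.** *Let $Z\subset\mathcal C$ be closed and nonempty, let $d_k=\operatorname{dist}(\theta_k,Z)$, and let $z_k\in Z$ be nearest to $\theta_k$. Then*
$$d_{k+1}^2-d_k^2\le\beta\chi_k\big(d_k^2-d_{k-1}^2+\|v_k\|^2\big)-2\alpha_k\langle\theta_k-z_k,G_k\rangle+\|w_k\|^2 .$$

*Proof.* Expand $d_{k+1}^2\le\|\theta_k+w_k-z_k\|^2$, and use
$$2\langle\theta_k-z_k,v_k\rangle=d_k^2-\|\theta_{k-1}-z_k\|^2+\|v_k\|^2$$
together with $\|\theta_{k-1}-z_k\|\ge d_{k-1}$. ∎

**Lemma 3.4** (see [3]). *Let $Z$ be relatively closed in an open set $\Omega\subset\mathbb R^d$. The smooth vector fields on $\Omega$ whose local flows preserve $Z$ in both time directions form a Lie algebra.*

To state the assumptions, split the first $B\bar I$ indices of mode $N$ into $\bar I=\lfloor I_N/B\rfloor\ge2$ groups of size $B$. Call $L$ *grouped* if the rows of $L_N$ agree within each group. For $B=1$ this is no restriction. For $n<N$, a *bundle* is a batch of mode-$n$ fibers that differ only in their last index, which ranges over one group.

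Given factors $W$ and a grouped $L$, consider
$$\theta^n=(W_1,\dots,W_{n-1},L_n,\dots,L_N).$$
At $\theta^n$, all fibers of the $j$th mode-$n$ bundle have the same Khatri–Rao row $\bar h_j^T$. Let $\bar x_j$ be the mean of the corresponding fibers of $\mathcal X$.

**Assumption 3.1.** The lower bound $L$ is grouped, with smallest entry $l$, and there are factors $W$ such that:

- (i) $L<W$ and $[\![W_1,\dots,W_{N-1},L_N]\!]<\mathcal X$;
- (ii) $u>\max W+l^{1-N}\max\mathcal X$;
- (iii) for each $n<N$, there are vectors $y_j\in\mathbb R^R$ with $\sum_j\bar h_jy_j^T=\mathrm{Id}$ and $\sum_j\bar x_jy_j^T=W_n$.

**Assumption 3.2.** The stepsizes satisfy $0\le1/\alpha_{k+1}-1/\alpha_k\le1$. In particular, $\alpha_k/(1+t\alpha_k)\le\alpha_{k+t}\le\alpha_k$.

**Assumption 3.3.** We have $\mathcal X=[\![W]\!]$, this decomposition is unique up to scaling and permutation, and the kernel of the derivative of $[\![\cdot]\!]$ at $W$ consists of the infinitesimal scalings.

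The algorithm does not use $W$. For any positive $W$, conditions (i) and (ii) hold if $L$ is small and then $u$ is large. The other conditions on the data are generic.

**Lemma 3.5.** *(a) Let $\mathcal X=[\![W]\!]$, with positive $W_n$ of full column rank. Then Assumption 3.3 holds, and (iii) holds for almost every grouped $L$.*

*(b) Let all $I_n=I$ and $R\le\lfloor\bar I/2\rfloor I^{N-2}$. Then (iii) holds with $\mathcal X=[\![W]\!]$ for almost every $(W,L)$.*

*(c) Let all $I_n=I\ge R$. Then (iii) holds for almost every $(\mathcal X,W,L)$.*

*Proof.* Fix $n<N$. In (a) and (b) we have $\bar x_j=W_nh_j^*$, where $h_j^*$ is the bundle mean of the Khatri–Rao rows of $W$. It suffices that the matrix with rows $(\bar h_j^T,h_j^{*T})$ have rank $2R$. Its minors are polynomials, so one example suffices.

Take $L_m=W_m$ for $m<N$. The columns are then $p_r\otimes\bar l_r$ and $p_r\otimes\bar w_r$. Here $p_r=\bigotimes_{m\ne n,N}W_m(:,r)$, and $\bar l_r,\bar w_r\in\mathbb R^{\bar I}$ are the group means of the $r$th columns of $L_N,W_N$. In (a) the $p_r$ are independent, and we take $\bar l_r$ independent of $\bar w_r$. In (b) we can make the columns $2R$ distinct coordinate vectors.

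In (c) there are at least $2I\ge R+I$ bundles, and the $\bar x_j$ are arbitrary. Hence the matrix with rows $(\bar h_j^T,\bar x_j^T)$ generically has rank $R+I$, which gives (iii).

Uniqueness in (a) is the classical uniqueness theorem for factors of full column rank [10, §3.2]. To find the kernel, change bases so that $W_n(:,r)$ is the $r$th coordinate vector. Consider the tensor entry with index $i\ne r$ in mode $n$ and index $r$ in all other modes. Since $N\ge3$, its derivative is $\delta A_n(i,r)$. Thus a kernel element only rescales columns, and the diagonal entries show that it is an infinitesimal scaling. ∎

The following deterministic statement is the main step.

**Lemma 3.6.** *Let Assumption 3.1 hold, and let $\beta>1$ and $s_0>0$. Suppose that a nonempty closed set $\mathcal R\subset\mathcal C$ is mapped into itself by all moves $T^s_{n,F}$ with $s\in s_0\beta^{\mathbb Z}$. Then $\min_{\mathcal R}f\le f(W)$.*

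*Proof.* We may assume that $f>0$ on $\mathcal R$. Call $[\![\theta]\!]-\mathcal X$ the residual. We use three facts about points of $\mathcal C$.

- (F1) If row $i$ of $A_n$ has an entry $u$, the residual is positive on the slice $i_n=i$. This follows from (ii).
- (F2) The residual is negative at any tensor entry whose $N$ factor rows are all at their lower bounds. This follows from (i).
- (F3) If all batch gradients are nonnegative, and vanish at every factor entry that is above its lower bound, then $f=0$.

To prove (F3), let $A_n(i,r)>L_n(i,r)$. Every sum of $B$ of the $J_n>B$ numbers $(A_nh_j-x_j)_i(h_j)_r$ is zero. Hence each of these numbers is zero, and the residual vanishes on the slice $i_n=i$. Together with (F2), this shows that the residual is nonpositive everywhere. If it were nonzero, some batch gradient would have a negative entry.

For large $s$, a move sends entries with positive gradient to their lower bounds, and entries with negative gradient to $u$. We call this *saturation*.

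*Step 1: some point of $\mathcal R$ has an entry $u$.* Otherwise, saturation shows that all batch gradients are nonnegative on $\mathcal R$. At a point of $\mathcal R$ with the smallest sum of entries, they must also vanish at every entry above its lower bound. Then (F3) contradicts $f>0$.

*Step 2: $L\in\mathcal R$.* Start with an entry $u$ in row $i$ of $A_n$. For each $m\ne n$, the slice $i_n=i$ contains at least $B$ mode-$m$ fibers, because $N\ge3$. By (F1), saturation with such batches gives $A_m=L_m$ for all $m\ne n$. Next saturate mode $n$, which sends row $i$ to its lower bound.

By (F2), the residual is now negative on the slice. Saturate one mode $m\ne n$ with a batch in the slice, so that every entry of $A_m$ becomes $u$. By (F1), the residual is then positive everywhere, whatever $A_n$ is. Saturating mode $n$ and then mode $m$ gives $L=\theta^1$.

*Step 3: if $n<N$ and $\theta^n\in\mathcal R$, then $\theta^{n+1}\in\mathcal R$.* Keep the other factors fixed, and let $Z$ be the set of values of $A_n$ that give points of $\mathcal R$. Define
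$$\Omega=\{A:L_n<A<W_n\},\qquad e_j(A)=\bar x_j-A\bar h_j,\qquad V_{ij}(A)=e_i(A)\bar h_j^T .$$
The move with bundle $j$ is $A\mapsto\Pi(A+sV_{jj}(A))$. By (i), $e_j>0$ on $\overline\Omega$. A small move from $L_n$ therefore shows that $Z\cap\Omega\ne\emptyset$.

We first show that moves can be reversed. Let $A\in Z\cap\Omega$ and put $A^\circ=A+V_{jj}(A)/\|\bar h_j\|_2^2$. The entries of $A^\circ-A$ lie in $(0,l^{1-N}\max\mathcal X]$. By (ii), $A^\circ$ is interior to the box. Thus the line
$$A(t)=A^\circ+t(A-A^\circ)$$
is feasible on an interval $[t_-,t_+]$ with $t_-<0$ and $t_+>1$. On this line the move is $t\mapsto(1-s\|\bar h_j\|_2^2)t$, whenever the result is feasible.

Repeated moves with $s\to0$, and closedness, give $A([0,1])\subset Z$. For a sufficiently large $s$, every $t\in[t_-,0]$ is the image of a point of $[0,1]$. Likewise, every $t\in[0,t_+]$ is the image of a point of $[t_-,0]$. Hence the whole feasible segment lies in $Z$. In particular, the flow of $V_{jj}$ preserves $Z\cap\Omega$ in both time directions.

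Put $c_{ij}=\bar h_i^T\bar h_j>0$. With the convention $[V,V']=DV\,V'-DV'\,V$, we have $[V_{ij},V_{km}]=c_{jk}V_{im}-c_{mi}V_{kj}$. Consequently,
$$[V_{ii},V_{jj}]=c_{ij}(V_{ij}-V_{ji}),\qquad [V_{ii},V_{ij}-V_{ji}]=c_{ii}(V_{ij}+V_{ji})-2c_{ij}V_{ii}.$$
So the Lie algebra generated by the $V_{jj}$ contains every $V_{ij}$. By (iii), the $\bar h_j$ span $\mathbb R^R$, and the algebra contains
$$\sum_je_j(A)y_j^T=W_n-A .$$
The forward trajectories of this field stay in $\Omega$ and converge to $W_n$. Lemma 3.4 and closedness give $W_n\in Z$.

*Step 4: the last factor.* By Step 3, $\mathcal R$ contains points whose first $N-1$ factors are those of $W$. Let $\theta$ be one nearest to $W$. Apply the moves $T^s_{N,F}$ in turn, once for each batch. The squared distance to $W$ increases by at most
$$-2s\sum_F\langle\theta-W,G_{N,F}(\theta)\rangle+O(s^2).$$
It cannot decrease, so letting $s\to0$ gives $\langle\theta-W,\nabla f(\theta)\rangle\le0$. Since $f$ is convex in $A_N$, we obtain $f(\theta)\le f(W)$. ∎

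We can now prove the main results.

**Theorem 3.7.** *Let Assumptions 3.1 and 3.2 hold, and let $\beta>1$ and $\varepsilon>0$. There are $\bar\alpha,p,C>0$ such that the following hold for every $\theta_0\in\mathcal C$.*

*(a) For a constant stepsize $\alpha<\bar\alpha$, the mean time to reach $\{f<f(W)+\varepsilon\}$ is at most $C\alpha^{-p}$.*

*(b) If $\lim\alpha_k<\bar\alpha$ and $\sum\alpha_k^p=\infty$, then almost surely there are infinitely many $k$ with $f(\theta_k)<f(W)+\varepsilon$ and $\|v_k\|<\varepsilon$.*

*Proof.* Fix $(\theta,s_0)\in\mathcal C\times[1,\beta]$. Apply Lemma 3.6 to the closure of the set reachable from $\theta$ by moves with $s\in s_0\beta^{\mathbb Z}$. We obtain a finite list of triples $(n,F,i)$ whose moves $T^{s_0\beta^i}_{n,F}$ take $\theta$ into $\{f<f(W)+\varepsilon/2\}$. The same list works in a neighborhood of $(\theta,s_0)$. By compactness, finitely many lists, of length at most $m$, serve all pairs. Their moves are uniformly Lipschitz.

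At time $k$, let $\alpha=\alpha_k$ be small and take a list for $(\theta_k,s(\alpha))$. For each triple, prescribe a run of length $\ell(\alpha)+i$ as in Lemma 3.2. Before each of these runs, and after the last, prescribe one iteration whose mode differs from those of its neighbors. This is possible because $N\ge3$. Such an iteration erases the momentum and moves the iterate by $O(\alpha)$.

The prescription takes at most $C\log(1/\alpha)$ iterations, during which the stepsizes are $(1-o(1))\alpha$. Its conditional probability is at least $c\alpha^{m\gamma}$. If $\delta$ in Lemma 3.2 and then $\bar\alpha$ are small enough, it ends with $f<f(W)+\varepsilon$ and $\|v\|<\varepsilon$.

Set $p=m\gamma+1$. Once $\alpha_k<\bar\alpha$, make successive trials at times $k_{j+1}=k_j+\lceil C\log(1/\alpha_{k_j})\rceil$. Part (a) follows at once. In (b), $\sum_k\alpha_k^p=\infty$ implies $\sum_j\alpha_{k_j}^{m\gamma}=\infty$, and the conditional Borel–Cantelli lemma applies. ∎

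In the setting of Lemma 3.5(c), for almost every positive $\mathcal X$ we may choose $W$ with $f(W)$ arbitrarily close to the infimum over all nonnegative factors. Theorem 3.7 then gives global minimization to any accuracy, on generic boxes that are wide enough.

**Theorem 3.8.** *Let Assumptions 3.1–3.3 hold, and let $1<\beta<\sqrt N$. There are $\bar\alpha,p,c>0$ with the following property. If $\lim\alpha_k<\bar\alpha$ and $\sum\alpha_k^p=\infty$, then from every $\theta_0\in\mathcal C$, almost surely, $\theta_k$ converges to $W$ up to scaling and permutation, and*
$$\sup_k\ f(\theta_k)\exp\Big(c\sum_{t<k}\alpha_t\Big)<\infty .$$
*In particular, every small constant stepsize gives almost sure linear convergence.*

*Proof.* Let $Z$ be the zero set of $f$ in $\mathcal C$, and let $d=\operatorname{dist}(\theta,Z)$. We first show that
$$d^2\le Cf(\theta)\qquad(\theta\in\mathcal C). \tag{3.1}$$
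By compactness, it suffices to work near a point of $Z$. Take entrywise logarithms, which are bi-Lipschitz on $\mathcal C$. The box remains a box, and the positive scaling orbit of the point becomes an affine space. The map $[\![\cdot]\!]$ is invariant under translations parallel to this space. By Assumption 3.3, its derivative is injective on the orthogonal complement. Hence the distance to the orbit is at most $C\sqrt f$. Hoffman's error bound for linear inequalities [9] gives the same estimate for the intersection of the orbit with the box. This proves (3.1).

Let $z\in Z$ be nearest to $\theta$. Taylor expansion gives $\langle\theta-z,\nabla f(\theta)\rangle=2f(\theta)+O(d^3)$. By (3.1), this is at least $\mu d^2$ when $d\le\rho$, for some $\mu,\rho>0$. All batch gradients vanish on $Z$, so $\|G_k\|\le Cd_k$.

Put $b=\beta/N$ and choose $q\in(\beta^2/N,1)$. Then
$$\mathbb E_k\|w_k\|^2\le q\|v_k\|^2+C\alpha_k^2d_k^2 .$$
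Define $U_k=d_k^2-bd_{k-1}^2+\Lambda\|v_k\|^2$. Since $b<1$ and $d_{k-1}\le d_k+\|v_k\|$, this is comparable to $d_k^2+\|v_k\|^2$ for large $\Lambda$. Also require $\Lambda-b-(\Lambda+1)q\ge1$. When $d_k\le\rho$ and $\alpha_k$ is small, Lemma 3.3 gives
$$\mathbb E_kU_{k+1}\le U_k-\|v_k\|^2-(2\mu\alpha_k-C\alpha_k^2)d_k^2\le(1-c\alpha_k)U_k .$$

Start at a time when $U_k$ and $\alpha_k$ are small, and stop when $d_t>\rho$. By the maximal inequality for nonnegative supermartingales, the process never stops with conditional probability at least $1/2$. The stopped process $U_t/\prod_{k\le j<t}(1-c\alpha_j)$ is also a nonnegative supermartingale, so it is almost surely bounded. If the process never stops, we therefore get the stated rate and $\sum\alpha_td_t<\infty$. Moreover,
$$\mathbb E_t\|v_{t+1}\|\le\|v_t\|-(1-b)\|v_t\|+C\alpha_td_t .$$
The Robbins–Siegmund lemma gives $\sum\|v_t\|<\infty$ on this event. Thus $\theta_t$ converges to a point of $Z$.

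Let $\mathcal E$ be the event asserted in the theorem. By Theorem 3.7(b) and (3.1), almost surely $\mathbb E_k\mathbf 1_{\mathcal E}\ge1/2$ infinitely often. Lévy's zero–one law gives $\mathbb P(\mathcal E)=1$. ∎

We next show what changes at $\beta=1$. A *well* around $\theta_0$ is a relatively open set $\mathcal D\subsetneq\mathcal C$ that contains $\theta_0$ and satisfies $f(\theta_0)<\min_{\partial\mathcal D}f$, the boundary being relative to $\mathcal C$. Let $K_{\mathcal D}$ be the first time that $\theta_k\notin\mathcal D$.

**Theorem 3.9.** *Let $0\le\beta<\sqrt N$, let Assumption 3.2 hold, and let $\mathcal D$ be a well around $\theta_0$. There are $c,C>0$ such that, with*
$$\psi(\alpha)=\begin{cases}e^{-c/\alpha},&\beta<1,\\ e^{-c/\sqrt\alpha},&\beta=1,\\ \alpha^\gamma,&\beta>1,\end{cases}$$
*the following hold whenever $\alpha_0$ is small enough.*

*(a) For every $K$,*
$$\mathbb P(K_{\mathcal D}\le K)\le C\sum_{k\le K+1/\alpha_K}\psi(\alpha_k).$$
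*In particular, $\mathbb EK_{\mathcal D}\ge c/\psi(\alpha)$ for a constant stepsize $\alpha$.*

*(b) Suppose also that $\beta>1$, that Assumption 3.1 holds, and that $\overline{\mathcal D}$ contains neither a zero of $f$ nor a point with an entry $u$. Then $\mathbb EK_{\mathcal D}=\Theta(\alpha^{-\gamma})$ for a constant stepsize $\alpha\to0$.*

*Proof.* Following [4], we use the Moreau envelope
$$\phi(\theta)=\min_{z\in\mathcal C}\{\lambda f(z)+\|\theta-z\|^2\}.$$
It is Lipschitz, and $\phi/\lambda\to f$ uniformly as $\lambda\to0$. Fix a small $\lambda$ such that $\phi(\theta_0)<\min_{\partial\mathcal D}\phi$. The minimizer $z(\theta)$ is then unique and continuous. Its optimality condition and the Lipschitz continuity of $\nabla f$ give
$$g(\theta):=\langle\theta-z(\theta),\nabla f(\theta)\rangle\ge\|\theta-z(\theta)\|^2/\lambda .$$
Thus $g$ vanishes only at stationary points of $f$ on $\mathcal C$, and $\phi=\lambda f$ at its zeros. A polynomial has finitely many critical values on each face of the box. We can therefore choose
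$$\phi(\theta_0)<a_1<a_2<\min_{\partial\mathcal D}\phi$$
such that $g$ is bounded away from zero on $\{a_1\le\phi\le a_2\}$.

*Step 1: descent over a window.* Fix a small $\tau\le1/2$ and assume $\alpha_0\le\tau$. Divide time into consecutive windows. A window that starts at time $k$ consists of $M=\lceil\tau/\alpha\rceil$ runs, where $\alpha=\alpha_k$.

Give weight $\sigma_t$ to the iteration that is $t$th from the end of its run. Let $\omega_{n,F}$ be the total weight of the iterations in the window that use $(n,F)$. Let $\pi_{n,F}$ be the probability of drawing $(n,F)$, and put $\bar S=\mathbb ES_\ell$. Call the window *regular* if
$$|\omega_{n,F}-M\bar S\pi_{n,F}|\le\tau M\quad\text{for all }(n,F).$$

In this step, constants do not depend on $\tau$. A regular window has total weight $\sum S_\ell\le CM$, and hence at most $CM$ iterations. Its stepsizes are $\alpha(1+O(\tau))$. By (2.2), its path has length $O(\tau)$.

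Apply Lemma 3.3 with $Z=\{z\}$, where $z=z(\theta_k)$, and solve the recursion within each run. The increase of $\|\theta-z\|^2$ over the window is at most the weighted sum of
$$-2\alpha_t\langle\theta_t-z,G_t\rangle+\beta\chi_t\|v_t\|^2+\|w_t\|^2 .$$
By regularity, the first terms contribute $-2\alpha M\bar Sg(\theta_k)+O(\tau^2)$. Since $\sigma_{\ell-i+1}\sigma_i\le CS_\ell$, the other terms contribute at most
$$C\alpha^2\sum_{i\le\ell}\sigma_{\ell-i+1}\sigma_i^2\le C\alpha^2S_\ell^2$$
per run, and so $O(\tau^2)$ in total. If the window ends at time $k'$, we obtain
$$\phi(\theta_{k'})\le\phi(\theta_k)-2\tau\bar Sg(\theta_k)+C\tau^2. \tag{3.2}$$

Take $\tau$ so small that $\phi$ varies by less than $(a_2-a_1)/2$ along a regular window, and that (3.2) is a decrease when $a_1\le\phi(\theta_k)\le a_2$. As long as all windows are regular, induction gives $\phi\le(a_1+a_2)/2$ at their starts. The polygonal path then stays in $\{\phi<a_2\}$ and cannot leave $\mathcal D$.

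*Step 2: irregular windows are rare.* Condition on the past and on the first mode of the window. Let $M_n$ count its runs of mode $n$. The run modes form a finite irreducible Markov chain, so a fixed deviation of $M_n/M$ from $1/N$ has probability at most $Ce^{-cM}$.

Given the run modes, $\omega_{n,F}$ is a sum of $M_n$ independent copies of a variable $Y$ with $0\le Y\le S_\ell$ and $\mathbb EY=N\pi_{n,F}\bar S$. Since $\beta^2<N$, we have $\mathbb EY^2<\infty$. As $Y\ge0$, a downward deviation by $x=\tau M/2$ has probability at most $e^{-cM}$. For an upward deviation there are three cases.

- If $\beta<1$, then $Y$ has an exponential moment, and the probability is at most $e^{-cM}$.
- If $\beta=1$, then $\mathbb P(Y>y)\le Ce^{-c\sqrt y}$. Put $Y'=\min(Y,M)$ and $\eta=c'/\sqrt M$, with $c'$ small. Since $\eta Y'\le c'\sqrt Y$, we have $\mathbb Ee^{\eta Y'}\le1+\eta\mathbb EY+C\eta^2$. The probability is at most $e^{-\eta x+C}+M\mathbb P(Y>M)\le Ce^{-c\sqrt M}$.
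- If $\beta>1$, then $\mathbb P(Y>y)\le Cy^{-\gamma}$. The Fuk–Nagaev inequality [6] bounds the probability by $M\mathbb P(Y>y)+\big(eM\operatorname{Var}Y/(xy)\big)^{x/y}$ for every $y>0$. Taking $y=x/\gamma$ gives $CM^{1-\gamma}$.

In each case, after adjusting $c$ in $\psi$, the window is irregular with conditional probability at most $C\sum_{t=k}^{k+M-1}\psi(\alpha_t)$. These index ranges are disjoint for different windows, and $M\le1/\alpha_k$. Summing over the windows that start before $K$ proves (a).

*Step 3: proof of (b).* Let $\Sigma$ be the compact set of stationary points in $\overline{\mathcal D}$. At $\theta^*\in\Sigma$, the mean gradient vanishes at all entries above their lower bounds. By (F3), some $G_{n,F}(\theta^*)$ has a negative entry.

By compactness, there are $\rho>0$ and $i\in\mathbb Z$ with the following property. For each $\theta^*\in\Sigma$ and a suitable $(n,F)$, the point $T^s_{n,F}\theta$ has an entry $u$ whenever $\|\theta-\theta^*\|\le2\rho$ and $s\ge\beta^i$. Such points are at a positive distance from $\overline{\mathcal D}$. Hence the corresponding run of Lemma 3.2 leaves $\mathcal D$.

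Consider a window that starts within $\rho$ of $\theta^*$. For $3\le j\le M$, let $\mathcal E_j$ be the event that the first $j-1$ runs have total weight at most $2M\bar S$ and the $j$th is a run of the kind just described. From the third run on, each mode has probability bounded below. Markov's inequality and independence give $\mathbb P(\mathcal E_j)\ge c\alpha^\gamma$.

For small $\tau$, the first $j-1$ runs move by less than $\rho$, while the $j$th has weight greater than $2M\bar S$. Thus the $\mathcal E_j$ are disjoint and each implies exit. The window causes exit with probability at least $c\alpha^{\gamma-1}$.

By (3.2), for small $\tau$, a regular window that starts elsewhere in $\mathcal D$ decreases $\phi$ by a fixed amount. Since $\phi$ is bounded, with probability at least $1/2$ one of the next $O(1)$ windows starts outside $\mathcal D$ or within $\rho$ of $\Sigma$. The mean number of windows until exit is therefore $O(\alpha^{1-\gamma})$. Each has mean length $O(1/\alpha)$, so Wald's identity gives the upper bound. The lower bound is (a). ∎

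**Remark 3.10.** Both kinds of sampling matter. Mode sampling creates runs and ends them. Fiber sampling supplies the gradients that the runs amplify: with full gradients, a stationary initial point would never move. Some asymmetry of the box is also needed. If $R\ge2$ and every $L_n$ has identical columns, then factors with identical columns keep that property forever.

**Remark 3.11.** The constants $p$ and $\bar\alpha$ come from compactness and depend on the instance. The bounds are polynomial in $1/\alpha$, and no bound polynomial in the size of the tensor is claimed.

## 4 An Example with a Spurious Well

We verify that spurious wells occur under the assumptions of Theorem 3.8. The construction uses the standard description of nonnegative matrix factorizations by nested polygons [8].

**Proposition 4.1.** *Let $R=3$, $I_1=\dots=I_N=6$ and $B\le3$. There are a tensor and a box that satisfy Assumptions 3.1 and 3.3 and have a well whose closure contains neither a zero of $f$ nor a point with an entry $u$.*

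*Proof.* Let $P\subset\mathbb C$ be the hexagon whose vertices are the sixth roots of unity, with outer unit normals $\nu_1,\dots,\nu_6$. Put $a_i(z)=\sqrt3/2-\operatorname{Re}(\bar\nu_iz)$, so that $P=\{z:a(z)\ge0\}$ and $\sum_ia_i(z)=3\sqrt3$. For positive $a\in\mathbb R^6$, define
$$\zeta(a)=-\sqrt3\,\frac{\sum_i\nu_ia_i}{\sum_ia_i},\qquad\text{and set}\qquad \kappa(\theta)=\operatorname{Re}\prod_{r=1}^3\zeta(A_1(:,r)).$$
Then $\zeta(a(z))=z$. The function $\kappa$ is continuous, and invariant under positive scaling and permutation of the columns.

Let $\Delta$ be the triangle whose vertices are the cube roots of unity. The hexagon $Q=\Delta\cap(-\Delta)$ has inradius $1/2$; call its vertices $q_1,\dots,q_6$. Each side of a triangle between $Q$ and $P$ subtends an angle at most $2\pi/3$ at the origin. The three angles sum to $2\pi$, so the triangle is equilateral and inscribed in the unit circle. It is therefore $\pm\Delta$, and the product of its vertices is $\pm1$. By compactness, we can fix $t\in(0,1)$ such that this product has nonzero real part for every triangle between $tQ$ and $P$.

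Define $\mathcal X_0(i_1,\dots,i_N)=a_{i_1}(tq_{i_2})$. The triangles $\pm\sqrt t\,\Delta$ give positive decompositions $W^\pm$ of $\mathcal X_0$. The first factor consists of the values of $a$ at the vertices, the second of barycentric coordinates, and the others of ones. We have $\kappa(W^+)>0>\kappa(W^-)$.

The mode-1 fibers of $\mathcal X_0$ span the three-dimensional space generated by $a(\mathbb C)$. So in any positive decomposition of $\mathcal X_0$ with three terms, the columns of $A_1$ are positive multiples of vectors $a(z_r)$ with $z_r\in P$, and the triangle $z_1z_2z_3$ contains $tQ$. Hence $\kappa\ne0$ at every such decomposition.

By Lemma 3.5(a) and Fubini's theorem, choose a grouped $L$ with $0<L<W^\pm$ such that (iii) holds for $\mathcal X=[\![W]\!]$ and almost every positive $W$. Choose $u$ so that (ii) holds for $\mathcal X_0$ and both $W^\pm$. Let $\mathcal K$ be the compact set of points of $\mathcal C$ that have $\kappa=0$ or an entry $u$. On $\mathcal K$, the loss for $\mathcal X_0$ is at least some $3\varepsilon>0$.

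Now take a generic $W$ close to $W^+$, and put $\mathcal X=[\![W]\!]$. Assumptions 3.1 and 3.3 hold. Moreover, $f(W^-)<\varepsilon$, $f>2\varepsilon$ on $\mathcal K$, and every zero of $f$ has $\kappa=\kappa(W)>0$. The set $\mathcal D=\{\kappa<0,\ f<\varepsilon\}$ is the required well around $W^-$. ∎

A single stepsize schedule, independent of the tensor, now separates the two regimes.

**Corollary 4.2.** *Let $\alpha_k=1/\log^3(k+k_0)$ with $k_0\ge50$.*

*(a) If $1<\beta<\sqrt N$, then under Assumptions 3.1 and 3.3 the algorithm converges almost surely to the exact decomposition from every initial point.*

*(b) If $0\le\beta\le1$, take the instance of Proposition 4.1 and $\theta_0=W^-$. Then $\mathbb P(\inf_kf(\theta_k)>0)\to1$ as $k_0\to\infty$.*

*Proof.* Assumption 3.2 holds because $3\log^2x\le x$ for $x\ge50$. Also $\alpha_k\to0$, and $\sum\alpha_k^p=\infty$ for every $p$. Thus Theorem 3.8 gives (a). For (b), let $K\to\infty$ in Theorem 3.9(a). The probability of ever leaving $\mathcal D$ is at most $C\sum_{k\ge k_0}\exp(-c\log^{3/2}k)$, which tends to zero. ∎

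## 5 Conclusion

Because mBrasCPD forgets its momentum at each change of mode, a parameter $1<\beta<\sqrt N$ leaves exact decompositions stable and turns the bounded sampling noise elsewhere into jumps with power-law tails. On a wide generic positive box, these jumps suffice for global convergence. For $\beta\le1$, escape takes superpolynomial time, and slowly decreasing stepsizes can trap the algorithm forever. The unbounded orthant, the adaptive variant mAdaCPD, and the best exponent $p$ in Theorem 3.7 are not settled here.
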